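# Dithered Koopman Identification Without Power Series: A Short Proof of the Large-Data Regularization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted linear predictor for a nonlinear control system is usually fitted by least squares. Ataei, Maity and Goswami showed that, when states and inputs are dither quantized with resolution $\epsilon$, the fit converges almost surely to the solution of a regularized version of the unquantized problem, with regularization matrices of size $O(\epsilon^2)$. Their argument averages an infinite Taylor series term by term. We give a short, self-contained proof from the normal equations, one variance bound and one second-order remainder. It needs bounded data, a locally bounded Borel dictionary and a $C^2$ residual in place of an analytic one. Like the original, it requires the relevant time averages to converge and the limiting problem to have a unique solution. We also show that these two tacit conditions can be replaced by a necessary one: that the estimates have a nonrandom almost sure limit. An example shows that the statement fails without any convergence condition.

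## I. Introduction

Extended Dynamic Mode Decomposition (EDMD) [2] fits a linear model to nonlinear functions of measured states. Its version with inputs [3] yields linear predictors suitable for model predictive control. If the measurements travel over a digital link, the fit sees only quantized snapshots, and one wants to know how this changes the predictor.

For dither quantization, this question was studied for autonomous systems in [4], [5], and for controlled systems by Ataei, Maity and Goswami [1]. The main result of the latter paper [1, Theorem 1] says that, for long data records, quantization acts as a penalty of size $O(\epsilon^2)$ on the unquantized cost.

The proof in [1] is the only one we know. It expands the residual in an infinite Taylor series in the quantization errors and exchanges the series with the time average. It then applies a law of large numbers at every order, using several auxiliary results on products of errors. Finally, it sums the series again and passes from costs to minimizers.

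The series can be avoided. The cost is already a quadratic of the same form as the penalty, and its minimizers depend only on two moment matrices. We therefore take the penalty to be the *bias of these two matrices*. It remains to check that each matrix approaches its mean, and that the mean moves by $O(\epsilon^2)$.

This note makes three contributions. (i) We give the resulting proof in Theorem 1. Analyticity is weakened to $C^2$ smoothness, and no global gradient bound is used. Convergence of time averages and uniqueness of the limiting solution, both tacit in [1], are stated explicitly. (ii) Under the same boundedness and smoothness assumptions, Theorem 2 shows that the conclusion of [1, Theorem 1] holds exactly when the estimates have a nonrandom almost sure limit. Thus every case in which that conclusion is true is covered. (iii) We give an example that meets the four listed assumptions of [1] and has no such limit.

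Section II recalls the estimator and the quantizer, and Section III sets up the problem. Section IV states the results, and Section V gives two examples. Section VI treats quantized observables, and Section VII concludes. The theorems are proved in the Appendix, without using any result of [1].

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $H\succeq0$ means that $H$ is symmetric positive semidefinite. Sums $\sum_t$ run over $0\le t<T$. The symbol $O(\epsilon^2)$ refers to $\epsilon\to0$, and "a.s." means almost surely with respect to the dither.

## II. Background

### A. Lifted linear predictors

Let $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$ be the states and inputs of a system $x_{t+1}=f(x_t,u_t)$. Fix a dictionary $\varphi:\mathbb R^n\to\mathbb R^N$, and put $\psi(x,u)=[\varphi(x)^\top,u^\top]^\top$. Let $\Phi^+$, $\Phi$ and $U$ have columns $\varphi(x_{t+1})$, $\varphi(x_t)$ and $u_t$, for $0\le t<T$. The method of [3] chooses $\mathcal G=[\mathcal A,\mathcal B]\in\mathbb R^{N\times(N+m)}$ to minimize
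$$J_T(\mathcal G)=\frac1T\|\Phi^+-\mathcal A\Phi-\mathcal BU\|^2 .$$

For any $H\succeq0$, the function
$$\mathcal G\mapsto c-2\operatorname{tr}(\mathcal GP)+\operatorname{tr}(\mathcal G^\top\mathcal GH)\tag{1}$$
is convex with gradient $2(\mathcal GH-P^\top)$. Its minimizers are therefore the solutions of the *normal equations*
$$\mathcal GH=P^\top .\tag{2}$$

### B. Dither quantization

The mid-point quantizer of resolution $\epsilon$ is
$$\mathcal Q(y)=y_{\min}+\epsilon\left\lfloor\frac{y-y_{\min}}{\epsilon}\right\rfloor+\frac\epsilon2 .$$
Subtractive dither [6], [7] replaces $y$ by $\tilde y=\mathcal Q(y+w)-w$, where $w$ is uniform on $[-\epsilon/2,\epsilon/2]$. Then
$$\tilde y-y=\epsilon\left(\frac12-\operatorname{frac}\frac{y+w-y_{\min}}{\epsilon}\right).$$
The fractional part of a variable that is uniform on an interval of length one is uniform on $[0,1)$. Hence the error is uniform on $[-\epsilon/2,\epsilon/2]$ for every $y$.

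We use the model underlying the analysis in [1]. The quantizer does not saturate, and each coordinate of each $x_t$ and $u_t$ has its own independent dither. The unquantized data do not depend on the dither and are treated as fixed.

## III. Problem Statement

Collect each transition in one vector of $\mathbb R^d$, where $d=2n+m$:
$$v_t=(x_{t+1},x_t,u_t),\qquad \tilde v_t=(\tilde x_{t+1},\tilde x_t,\tilde u_t)=v_t+e_t .$$
By Section II-B, $e_t$ is uniform on $[-\epsilon/2,\epsilon/2]^d$, and $e_s,e_t$ are independent when $|s-t|\ge2$.

For $v=(x^+,x,u)$, set
$$p(v)=\psi(x,u)\varphi(x^+)^\top,\qquad h(v)=\psi(x,u)\psi(x,u)^\top .$$
The one-step residual is
$$\begin{aligned}r(v;\mathcal G)&=\|\varphi(x^+)-\mathcal G\psi(x,u)\|^2\\&=\|\varphi(x^+)\|^2-2\operatorname{tr}(\mathcal G\,p(v))+\operatorname{tr}(\mathcal G^\top\mathcal G\,h(v)).\end{aligned}\tag{3}$$
Thus $J_T=\frac1T\sum_t r(v_t;\cdot)$ has the form (1), with coefficients
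$$c_T=\frac1T\|\Phi^+\|^2,\qquad P_T=\frac1T\sum_tp(v_t),\qquad H_T=\frac1T\sum_th(v_t).$$
The quantized cost $\bar J_T=\frac1T\sum_t r(\tilde v_t;\cdot)$ has the same form, with matrices
$$\bar P_T=\frac1T\sum_tp(\tilde v_t),\qquad \bar H_T=\frac1T\sum_th(\tilde v_t)\succeq0 .$$
Let $\tilde G_T=[\tilde A,\tilde B]$ be any minimizer of $\bar J_T$. We will describe its limit through the nonrandom bias matrices
$$\beta_T(\epsilon)=-2\,(\mathbb E\bar P_T-P_T),\qquad \Gamma_T(\epsilon)=\mathbb E\bar H_T-H_T .\tag{4}$$

*Remark 1:* The ingredients of the proof are classical. Passing to the limit in moment matrices is the standard way to prove convergence of EDMD [2], [8]. The closest use of it is by Wanner and Mezić [9, Section 5.2], who identify the bias of these matrices for noisy observables under an ergodicity assumption. Related bias calculations appear in [10], [11]. Reading input noise as a penalty through a second-order expansion is familiar from Bishop [12]. Our contribution is to combine these ideas into a short proof of the theorem of [1].

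## IV. Identification from Quantized Data

Let $K$ be the closure of $\{v_t:t\ge0\}$.

**Assumption 1.** The sequences $x_t$ and $u_t$ are bounded. The dictionary $\varphi$ is Borel measurable and bounded on bounded sets.

**Assumption 2.** For each $\mathcal G$, the function $r(\cdot\,;\mathcal G)$ is $C^2$ on an open set containing $K$.

Assumption 2 holds, for instance, if $\varphi$ is $C^2$.

Both assumptions follow from those of [1]. There the states lie in a compact set, the inputs are bounded, and $\varphi$ is bounded with bounded gradient. The residual is also represented by its Taylor series on a ball of fixed positive radius about each data point. This is required for all matrices with finite asymptotic cost, which for bounded data means all matrices. The union of these open balls contains $K$.

### A. Large data regime: $T\to\infty$

The regularized problem of [1] is
$$\min_{\mathcal G=[\mathcal A,\mathcal B]}\ \limsup_{T\to\infty}\frac1T\|\Phi^+-\mathcal A\Phi-\mathcal BU\|^2+\operatorname{tr}(\mathcal G\beta(\epsilon))+\operatorname{tr}(\mathcal G^\top\mathcal G\,\Gamma(\epsilon)).\tag{5}$$

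**Theorem 1 (Large-data limit).** *Let Assumptions 1 and 2 hold.*

*(a) There are $C,\epsilon_0>0$ such that $\|\beta_T(\epsilon)\|+\|\Gamma_T(\epsilon)\|\le C\epsilon^2$ for all $T\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(b) Fix $\epsilon>0$. Suppose that the time averages $P_T,H_T,\beta_T(\epsilon),\Gamma_T(\epsilon)$ converge to $P,H,\beta(\epsilon),\Gamma(\epsilon)$, and that (5) has a unique solution. Then $\tilde G_T$ converges a.s. to that solution, which is*
$$\tilde G_\infty=\big(P-\tfrac12\beta(\epsilon)\big)^\top\big(H+\Gamma(\epsilon)\big)^{-1}.\tag{6}$$
*By (a), $\beta(\epsilon)$ and $\Gamma(\epsilon)$ are $O(\epsilon^2)$.*

*Proof:* See Appendix B. ∎

The two conditions in (b) are tacit in [1]. The proof there takes limits of the averaged residual and of its averaged Taylor coefficients, and the statement refers to *the* solution of (5). Our $\beta$ and $\Gamma$ are the limits of the linear and quadratic coefficients of $\bar J_T-J_T$. They therefore agree with the series in [1], with $\Gamma$ symmetrized, whenever that expansion is valid.

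*Remark 2:* Both conditions have simple sufficient criteria when $\varphi$ is continuous.

The four averages converge if the empirical distributions of $v_t$ converge weakly. Indeed, for $g=p$ and $g=h$, both $g(v)$ and $\mathbb Eg(v+e_0)$ are continuous on the compact set $K$.

Given convergence, the solution is unique if the components of $\varphi$ are linearly independent on every cube of side $\epsilon$. Linearly independent real-analytic functions on $\mathbb R^n$ have this property. The components of $\psi$ are then also independent on every such cube, so $z^\top\mathbb Eh(v+e_0)z$ is positive and continuous on the compact set $\{\|z\|=1\}\times K$. Hence $\mathbb E\bar H_T\succeq\lambda I$ for some $\lambda>0$ and all $T$, and $H+\Gamma$ is positive definite.

### B. Recovering the unquantized predictor

In the setting of Theorem 1(b), suppose that $H$ is invertible. The unquantized estimates then tend to $G=P^\top H^{-1}$, and (6) gives
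$$\tilde G_\infty-G=-\big(\tfrac12\beta^\top+G\Gamma\big)(H+\Gamma)^{-1}=O(\epsilon^2).$$
The correction proposed in [1, Section IV-B] follows from the limits (8) in Appendix B:
$$\big(\bar P_T+\tfrac12\beta\big)^\top(\bar H_T-\Gamma)^{-1}\to G\quad\text{a.s.}$$
Using this correction requires $\beta$ and $\Gamma$, which in general depend on the unquantized data.

### C. Data without convergent averages

The next result is not needed for Theorem 1. It shows that no valid case of [1, Theorem 1] is lost, however its tacit conditions are read.

**Theorem 2 (Exact range of validity).** *Let Assumptions 1 and 2 hold, and take $C,\epsilon_0$ from Theorem 1(a). For each $\epsilon>0$, the following are equivalent.*

*(i) $\tilde G_T$ converges a.s. to a nonrandom matrix.*

*(ii) There are nonrandom $\beta(\epsilon),\Gamma(\epsilon)$ such that (5) has a unique solution and $\tilde G_T$ converges a.s. to it.*

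*If these hold and $\epsilon\le\epsilon_0$, one can arrange that*
$$\|\beta(\epsilon)\|+\|\Gamma(\epsilon)\|\le\big(C+2+\sqrt{N+m}\big)\epsilon^2 .$$

*Proof:* See Appendix C. ∎

## V. Case Studies

Take $n=m=N=1$, $f(x,u)=u$ and $\varphi(x)=\sin x$, with states and inputs in $[0,1]$. The data are bounded, and $\varphi$ is entire and bounded on $\mathbb R$ together with its derivative. So Assumptions 1–4 of [1] all hold. Let $0<\epsilon<2\pi$, and put $s=\sin(\epsilon/2)/(\epsilon/2)>0$.

### A. Constant input

Let $x_t=u_t=a$ for all $t$. Direct integration gives
$$\mathbb E\bar P_T=s\sin a\begin{bmatrix}s\sin a\\ a\end{bmatrix},\qquad 
\Gamma(\epsilon)=\begin{bmatrix}\frac12\big(1-\frac{\sin\epsilon}{\epsilon}\big)\cos2a&(s-1)a\sin a\\ (s-1)a\sin a&\epsilon^2/12\end{bmatrix}.$$
The order $\epsilon^2$ is therefore attained. By Remark 2, $\mathbb E\bar H_T$ is positive definite and Theorem 1(b) applies. The limit $G^{(a)}$ of the estimates satisfies $G^{(0)}=0$ and $G^{(1)}\ne0$.

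### B. Slowly switching input

Let $x_0=u_0=0$, and let $u_t=k\bmod2$ for $k!\le t<(k+1)!$, $k\ge1$. For $T=(k+1)!$, all but at most $k!+1=o(T)$ of $v_0,\dots,v_{T-1}$ equal $(a,a,a)$, where $a=k\bmod 2$.

Along even $k$, the means of $\bar P_T$ and $\bar H_T$ thus tend to their values in Section V-A for $a=0$. Along odd $k$, they tend to the values for $a=1$. By Lemma 1(a) in Appendix A, the matrices themselves a.s. do the same.

Hence $\tilde G_T$ a.s. has the two distinct limit points $G^{(0)}$ and $G^{(1)}$. Read with no convergence condition at all, [1, Theorem 1] is therefore false.

## VI. Special Case: Quantizing the Observables

Suppose that the quantizer acts on $\varphi(x_t)$ and $u_t$, rather than on $x_t$ and $u_t$. This case has a separate proof in [1, Theorem 3]. Here it follows from Theorem 1.

**Corollary 1.** *Let Assumption 1 hold, and let $P_T$ and $H_T$ converge. Then the estimate from quantized observables converges a.s. to the unique minimizer of*
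$$\limsup_{T\to\infty}J_T(\mathcal G)+\frac{\epsilon^2}{12}\|\mathcal G\|^2 .$$

*Proof:* The proof of Theorem 1 never uses the dynamics. We may thus apply it to the bounded sequence $\varphi(x_t)$ in place of $x_t$, with the identity dictionary. The residual is then a polynomial. The coordinates of $e_t$ are independent and centered with variance $\epsilon^2/12$, so $\beta_T=0$ and $\Gamma_T=\frac{\epsilon^2}{12}I$. The solution is unique because $H+\frac{\epsilon^2}{12}I$ is positive definite. ∎

## VII. Conclusions

The regularization caused by dither quantization is the bias of the two moment matrices in the normal equations. For bounded data and a $C^2$ residual, this bias is $O(\epsilon^2)$ because the errors have mean zero. When the time averages converge and the limiting solution is unique, the large-data theorem follows by continuity of matrix inversion.

## Appendix

### A. A lemma on quantization error

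**Lemma 1.** *Let the sequence $v_t$ be bounded, and let $g:\mathbb R^d\to\mathbb R$ be Borel measurable and bounded on bounded sets.*

*(a) For every $\epsilon>0$, $\ \frac1T\sum_t\big(g(\tilde v_t)-\mathbb Eg(\tilde v_t)\big)\to0$ a.s.*

*(b) If $g$ is $C^2$ on an open set containing $K$, there are $M,\epsilon_0>0$ such that $|\mathbb Eg(\tilde v_t)-g(v_t)|\le Md\epsilon^2/24$ for all $t$ and all $\epsilon\le\epsilon_0$.*

*Proof:* (a) We use Rajchman's subsequence argument (see [13, Section 5.1]). The variables $Y_t=g(\tilde v_t)-\mathbb Eg(\tilde v_t)$ are bounded by a constant $L$, and $\mathbb EY_sY_t=0$ for $|s-t|\ge2$. So $S_T=\sum_tY_t$ satisfies $\mathbb ES_T^2\le3L^2T$, and
$$\mathbb E\sum_{k\ge1}\Big(\frac{S_{k^2}}{k^2}\Big)^2\le\sum_{k\ge1}\frac{3L^2}{k^2}<\infty .$$
Hence $S_{k^2}/k^2\to0$ a.s. For $k^2\le T<(k+1)^2$ we have $|S_T|/T\le|S_{k^2}|/k^2+2L/k$, which proves (a).

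(b) Since $K$ is compact, we can choose $\epsilon_0$ so that the compact set $K+[-\epsilon_0/2,\epsilon_0/2]^d$ lies in the given open set. Let $M$ bound $\|\nabla^2g\|$ on it. For $\epsilon\le\epsilon_0$, Taylor's inequality gives
$$\big|g(v_t+e_t)-g(v_t)-\nabla g(v_t)^\top e_t\big|\le\frac M2\|e_t\|^2 .$$
Take expectations, using $\mathbb Ee_t=0$ and $\mathbb E\|e_t\|^2=d\epsilon^2/12$. ∎

### B. Proof of Theorem 1

(a) By (3), each entry of $p$ and $h$ is a constant multiple of a coefficient of the quadratic polynomial $\mathcal G\mapsto r(\cdot\,;\mathcal G)$. By interpolation, each such coefficient is a fixed linear combination of finitely many values of the polynomial. Assumption 2 therefore makes $p$ and $h$ of class $C^2$ near $K$. Apply Lemma 1(b) to their finitely many entries and average over $t$.

(b) Lemma 1(a), applied to the same entries, and (4) give
$$\bar P_T-\big(P_T-\tfrac12\beta_T\big)\to0,\qquad \bar H_T-(H_T+\Gamma_T)\to0\qquad\text{a.s.}\tag{7}$$
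Since the averages converge,
$$\bar P_T\to\bar P:=P-\tfrac12\beta,\qquad \bar H_T\to\bar H:=H+\Gamma\qquad\text{a.s.}\tag{8}$$
In particular $\bar H\succeq0$. The objective in (5) equals
$$\limsup_Tc_T-2\operatorname{tr}(\mathcal G\bar P)+\operatorname{tr}(\mathcal G^\top\mathcal G\bar H),$$
where the first term is finite by Assumption 1. By (2), its minimizers are the solutions of $\mathcal G\bar H=\bar P^\top$. There is exactly one, so $\bar H$ is invertible. Almost surely, $\bar H_T$ is then invertible for all large $T$, and
$$\tilde G_T=\bar P_T^\top\bar H_T^{-1}\to\bar P^\top\bar H^{-1}.\qquad\blacksquare$$

### C. Proof of Theorem 2

Clearly (ii) implies (i). Conversely, let $\tilde G_T\to G_*$ a.s., with $G_*$ nonrandom.

By boundedness, there is a nonrandom subsequence along which $J_T(G_*)$ tends to its limit superior and $c_T,P_T,H_T,\beta_T,\Gamma_T$ tend to limits $c,P,H,\beta,\Gamma$. Relation (7) uses no convergence hypothesis, so (8) holds along this subsequence. Passing to the limit in $\tilde G_T\bar H_T=\bar P_T^\top$ gives $G_*\bar H=\bar P^\top$, with $\bar H\succeq 0$. Hence $G_*$ minimizes
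$$q(\mathcal G)=c-2\operatorname{tr}(\mathcal G\bar P)+\operatorname{tr}(\mathcal G^\top\mathcal G\bar H).$$

The function $q$ is the objective in (5) with the limit superior replaced by the limit along our subsequence. That objective is thus at least $q$ everywhere and equals $q$ at $G_*$. So $G_*$ solves (5).

To make it the only solution, add $\lambda\|\mathcal G-G_*\|^2$ to the objective, with $\lambda=\epsilon^2/(1+\|G_*\|)$. Up to an additive constant, the result is (5) with
$$\beta(\epsilon)=\beta-2\lambda G_*^\top,\qquad\Gamma(\epsilon)=\Gamma+\lambda I .$$
The two added matrices have norms at most $2\epsilon^2$ and $\sqrt{N+m}\,\epsilon^2$. Theorem 1(a) now gives the stated bound. ∎
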